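# Uniform Generalization, Instance Compression, and Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preprocessing aims to shrink an input without solving it. In a standard test case, the input consists of $t$ Boolean formulas of length $n$, and a function $f$ must be evaluated on their satisfiability bits. When $f$ is the OR or the AND, no efficient algorithm shrinks this input much below $t$ bits unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. For other functions, the known bounds come from finding an OR or an AND inside $f$, and Drucker asked for the true answer. We answer this question for every $f$, starting from the observation that a compressor behaves like a learning algorithm that generalizes uniformly. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, no randomized compressor uses only $O(w\log n)$ bits, where $w$ is the number of variables on which $f$ depends. Likewise, no deterministic protocol with an all-powerful oracle sends only $O(D(f)\log n)$ bits, where $D(f)$ is the decision tree depth of $f$. As a consequence, a problem in NP has an oracle protocol of linear cost in its parameter but no polynomial compression. We close by showing that the underlying bounds are tight.

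## 1 INTRODUCTION

A basic question in the theory of preprocessing is how far an efficient algorithm can shorten an input while preserving its answer. Lower bounds are usually reduced to one setting, in which the input consists of many instances of a hard problem and their answers are combined by a Boolean function.

Let $g:\{0,1\}^n\to\{0,1\}$ be the hard problem, such as satisfiability, and call $g(x)$ the *label* of the instance $x$. Given $f:\{0,1\}^t\to\{0,1\}$, we wish to preserve
$$(f\circ g)(x_1,\ldots,x_t)=f\big(g(x_1),\ldots,g(x_t)\big).$$
There are two standard models. The first is that of Drucker (2015), to which we add public coins. The second is due to Dell and van Melkebeek (2014).

**Definition 1 (Compression Scheme).** A compression scheme of size $s$ and length $c$ is a circuit of size $s$ that reads $x_1,\ldots,x_t$, public coins $\rho$, and private coins, and outputs $M\in\{0,1\}^c$. Write $H=(\rho,M)$. The scheme has *advantage* $\gamma>0$ for $f\circ g$ if there are a number $\alpha$ and a decoder with the following property. The decoder is an arbitrary function of $H$. It accepts with probability at least $\alpha+\gamma$ whenever $f\circ g=1$, and at most $\alpha$ whenever $f\circ g=0$.

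**Definition 2 (Oracle Protocol).** An oracle protocol of size $s$ and cost $c$ has $c$ rounds. In each round, an oracle sends a string, which is an arbitrary function of the bits it has received. A player then sends one bit, computed from $x_1,\ldots,x_t$ and the oracle's strings by a deterministic circuit. These circuits have total size $s$. The player's $c$ bits form the *transcript*. The protocol computes $f\circ g$ if the transcript determines its value.

Each model has a trivial solution. A compression scheme can output every instance on which $f$ depends. An oracle protocol can follow a decision tree for $f$ and send each instance that the tree queries.

For the OR and the AND, compression cannot do much better unless the polynomial hierarchy collapses (Fortnow and Santhanam, 2011; Drucker, 2015). For other functions, the known bounds are governed by block sensitivity, which can be far smaller than the number of variables. Drucker (2015) asked for a sharper quantitative picture. As a test case he named the OR of $m$ ANDs of $m$ variables each, which has $m^2$ variables and block sensitivity $m$.

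We show that, for *every* $f$ and in both models, the trivial solution is optimal up to the number of bits spent per instance. In Drucker's test case, the right order is $m^2$.

Our starting point is the analysis of uniform generalization by Alabdulmohsin (2016). There, the *variational information* between a hypothesis and a single training example controls all bounded tests at once, and a chain rule supplies a budget for it. We treat the instances as a training sample and $H$ as a hypothesis. Since the budget holds under every distribution, we may apply it when all labels equal 1, even if $f$ is insensitive there. The hardness of $g$ then carries the conclusion to every other pattern of labels. For oracle protocols, we combine the same change of labels with a budget maintained one bit at a time.

Sections 2 and 3 fix notation and discuss earlier work. Section 4 develops the information bound. Section 5 states the main results, their implications, and their tightness. All proofs are in the appendices.

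## 2 Terminology and Notation

We write $[t]=\{1,\ldots,t\}$ and $a_+=\max\{a,0\}$. The symbol $\log$ denotes the binary logarithm, $I(X;Y)$ is mutual information in bits, and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$.

A variable is *relevant* to $f$ if flipping it changes the value of $f$ on some input. We write $w(f)$ for the number of relevant variables and $D(f)$ for the least depth of a decision tree for $f$. Throughout, $f$ is not constant.

The size of a circuit counts its inputs and gates, so $s\ge tn$. We also assume $s\ge\max\{2,c\}$. A *nondeterministic* circuit accepts $x$ if it outputs 1 for some value of an auxiliary input. The class $\mathsf{NP/poly}$ consists of the languages accepted by such circuits of polynomial size.

Dell and van Melkebeek allow messages of varying length and let the player announce the answer. Making the messages self-delimiting, padding them, and appending the answer turns their cost $c$ into cost $O(c+1)$ in Definition 2.

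## 3 Related Work

The compression of many instances was studied by Harnik and Naor (2010) and Bodlaender et al. (2009). Fortnow and Santhanam (2011) ruled out compression for the OR. Dell and van Melkebeek (2014) extended that result to oracle protocols of cost $O(t\log t)$.

The closest work is that of Drucker (2015), who handled the AND and randomized schemes, and derived bounds for functions of high block sensitivity. His *distributional stability* is essentially single-example variational information. His proof, like that of our Theorem 1, uses the minimax theorem and an interactive proof for statistical distance. Dell (2014) simplified it, and our comparison of two halves of a pool resembles his noise-sensitivity test. Both arguments apply the information bound at a pattern of labels where $f$ is sensitive to many variables simultaneously. We remove this requirement.

Later work extended Drucker's argument to reductions that lose information (Ball et al., 2020; Fallahpour et al., 2025). A recent preprint weakens the assumption to $\mathsf{NP}\ne\mathsf{coNP}$ for deterministic compression of the OR and the AND (arXiv:2612.25558). Chattopadhyay and Santhanam (2012) proved interactive lower bounds for constant-depth circuits. Witteveen et al. (2019) separated several kinds of kernelization by diagonalization. We know of no earlier bound in terms of $w(f)$ or $D(f)$ for arbitrary $f$.

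Our analysis of oracle protocols borrows thick sets and their projections from the simulation theorem of Raz and McKenzie (1999); see also Göös et al. (2018) and Chattopadhyay et al. (2019). In those works, a second player holds the data that determines the labels. Here the oracle holds nothing, and the freedom to choose labels must come from computational hardness. We obtain it by the minimax argument familiar from the hard-core lemma (Impagliazzo, 1995) and from Lipton and Young (1994).

## 4 Uniform Generalization

### 4.1 Variational Information

The variational information of Alabdulmohsin (2015, 2016) is the total variation distance between the joint law of two variables and the product of their marginals. We need a version that disregards likelihood ratios below a given level.

**Definition 3 (Variational Information at Level $\lambda$).** For $\lambda\ge1$, let
$$\mathcal J_\lambda(X;Y)=\sum_{x,y}\big(p(x,y)-\lambda\,p(x)p(y)\big)_+ .$$

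The case $\lambda=1$ is the original quantity. The underlying divergence is standard; see Sason and Verdú (2016).

**Proposition 1 (Information Budget).** *Let $U_1,\ldots,U_t,\rho$ be independent, let $M$ be any random variable in $\{0,1\}^c$, and let $H=(\rho,M)$. For every $\lambda>1$,*
$$\sum_{i=1}^t\mathcal J_\lambda(U_i;H)\le\frac{c}{\log\lambda}.$$

The proof follows the chain-rule argument for Proposition 3 of Alabdulmohsin (2016), with Pinsker's inequality replaced by a linear estimate. We do not invoke the concentration theorems of that paper.

### 4.2 Compression Schemes Are Stable

Fix a compression scheme and a power of two $m$. A *pool* $B$ holds $2m$ instances $B_j[\ell,b]$ for each position $j\in[t]$, where $\ell\in[m]$ and $b\in\{0,1\}$. To run the scheme on $B$, draw independent uniform indices $U_j\in[m]\times\{0,1\}$ and set $x_j=B_j[U_j]$.

Let $P^B_{i,b}$ be the law of $H$ given that $U_i\in[m]\times\{b\}$, and define
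$$d_i(B)=\mathrm{TV}\big(P^B_{i,0},P^B_{i,1}\big).$$
This is the largest advantage that any decoder has in telling which half of the pool supplied the $i$-th instance.

**Proposition 2.** *Draw the entries of $B$ i.i.d. from any distribution. For every $W\subseteq[t]$ and $\lambda>1$,*
$$\sum_{i\in W}\mathbb E\,d_i(B)\le\frac{c}{\log\lambda}+\frac{|W|\,\lambda}{2\sqrt m}.$$

## 5 Compression vs. Query Complexity

### 5.1 Hard Pairs

We first turn worst-case hardness into a statement about distributions.

**Definition 4 (Hard Pair).** Let $\mathcal D_0$ and $\mathcal D_1$ be distributions on $g^{-1}(0)$ and $g^{-1}(1)$, respectively. They form an *$S$-hard pair* if every nondeterministic circuit $T$ of size at most $S$ satisfies
$$\Pr_{\mathcal D_0}\{T\text{ accepts}\}\le\Pr_{\mathcal D_1}\{T\text{ accepts}\}+\frac1S.$$

The inequality is one-sided. Its reverse fails for satisfiability, since $T$ can guess an assignment. For $y\in\{0,1\}^N$, write $\mathcal D_y=\mathcal D_{y_1}\times\cdots\times\mathcal D_{y_N}$.

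**Proposition 3.** *Let $S$ be a positive integer.*

1. *Either $g$ has an $S$-hard pair, or $g^{-1}(0)$ is accepted by a nondeterministic circuit of size $(2nS)^{O(1)}$.*
2. *Given an $S$-hard pair, let $T$ be a nondeterministic circuit of size at most $S$ that reads $N$ instances. If $y\le y'$ coordinatewise, then $\Pr_{\mathcal D_y}\{T\text{ accepts}\}\le\Pr_{\mathcal D_{y'}}\{T\text{ accepts}\}+N/S$.*

### 5.2 Every Relevant Variable Has a Price

Suppose that variable $i$ is relevant. Then some way of labeling the pool forces $d_i(B)\ge\gamma$. Different variables may need different labelings, so Proposition 2 does not yet apply.

However, a large value of $d_i(B)$ has a short certificate that refers to neither the labels nor the decoder. By Proposition 3, such certificates usually still exist when every label is raised to 1. All relevant variables then draw on one information budget.

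**Theorem 1.** *Suppose $f\circ g$ has a compression scheme of size $s$, length $c$, and advantage $\gamma$. Then each of $g^{-1}(0)$ and $g^{-1}(1)$ is accepted by a nondeterministic circuit of size*
$$(s/\gamma)^{O(1)}\cdot 2^{O(c/(\gamma\,w(f)))}.$$

Here and in Theorem 2, the implied constants are absolute.

### 5.3 Oracle Protocols Yield Decision Trees

With interaction, the transcript can no longer be sampled efficiently. A circuit can still check whether an input produces one *given* transcript, because the oracle's replies along it can be hard-wired.

We therefore build a transcript one bit at a time, while keeping small what it reveals about each unqueried instance given the others. One more bit changes our measure of this by a constant factor. When the measure grows too large, we query some labels. Each queried instance is replaced by a short list of instances with the correct label, and Proposition 3 guarantees that suitable lists exist.

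**Theorem 2.** *There is a constant $C$ such that the following holds for every oracle protocol of size $s$ and cost $c$.*

1. *Let $K\ge2$, and suppose $g$ has an $S$-hard pair with $S\ge(sK)^C$. Then some decision tree of depth at most $3c/\log K$, given any $z\in\{0,1\}^t$, outputs the transcript of an input whose labels are $z$.*
2. *If the protocol computes $f\circ g$, then each of $g^{-1}(0)$ and $g^{-1}(1)$ is accepted by a nondeterministic circuit of size $s^{O(1)}\cdot2^{O(c/D(f))}$.*

Part 1 does not mention $f$, so it applies equally to partial functions and to search problems.

### 5.4 Implications

#### 5.4.1 Arbitrary Combining Functions

Substituting polynomial parameters into the two theorems gives the answer to Drucker's question.

**Corollary 1.** *Let $L$ be a language outside $\mathsf{NP/poly}\cap\mathsf{coNP/poly}$, and let $g_n$ be its indicator on $\{0,1\}^n$. Let $f_n$ be any nonconstant functions of $n^{O(1)}$ variables, and let $\gamma\ge n^{-O(1)}$. Then $f_n\circ g_n$ has*

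1. *no polynomial-size compression schemes of advantage $\gamma$ and length $O(\gamma\,w(f_n)\log n)$;*
2. *no polynomial-size oracle protocols of cost $O(D(f_n)\log n)$.*

*In particular, this holds for $L=\mathrm{SAT}$ unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

The OR of $m$ ANDs of $m$ variables has $w=D=m^2$ (see Buhrman and de Wolf, 2002). Hence $O(m^2\log n)$ bits do not suffice for it, either with constant advantage or with interaction.

#### 5.4.2 The Power of Interaction

The measures $w$ and $D$ can differ exponentially. For even $k$, the monotone addressing function of Wegener (1985) takes $a\in\{0,1\}^k$ and one bit $y_u$ for each $u\in\{0,1\}^k$ of weight $k/2$. It equals 1 if $a$ has weight above $k/2$, or if $a$ has weight $k/2$ and $y_a=1$.

Let ADDRESS-SAT be its composition with satisfiability of formulas of length $n$, with parameter $p=(k+1)n$. An *OR-composition* into this problem is a polynomial-time map from $t$ formulas of length $\ell$ to one instance with parameter $\ell^{O(1)}t^{o(1)}$, whose answer is the OR of their labels. An *AND-composition* is defined likewise.

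**Corollary 2.** *ADDRESS-SAT is in $\mathsf{NP}$ and has polynomial-size oracle protocols of cost $O(p)$. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, it has no polynomial-size compression schemes of constant advantage and length $p^{O(1)}$, and it admits neither an OR-composition nor an AND-composition.*

Thus, under the usual assumption, compositions do not account for all kernelization lower bounds in NP.

### 5.5 Tightness Result

The dependence on $f$ in Theorems 1 and 2 is optimal, and so is the factor $\log n$ in Corollary 1.

**Theorem 3.**

1. *Every $f\circ g$ has an errorless compression scheme of length $w(f)n$ and an oracle protocol of cost $D(f)n$, both of size $(2tn)^{O(1)}$.*
2. *For every $\delta>0$ there is $\delta'>0$ such that the following holds for large $n$. Suppose $g^{-1}(0)$ has no nondeterministic circuit of size $2^{\delta n}$. Then, at size at most $2^{\delta'n}$, schemes of advantage $1/3$ need length $\delta'w(f)n$, and protocols need cost $\delta'D(f)n$. Almost all $g$ satisfy the hypothesis with $\delta=1/3$.*
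3. *Both parts of Corollary 1 become false if $\log n$ is replaced by any function in $\omega(\log n)$.*

## 6 Conclusions

A short message has little variational information with most of the instances that produced it, whatever their distribution. When the instances are hard, an efficient compressor cannot use their labels to decide which ones to reveal. It must therefore pay for every relevant variable. With an oracle, a deterministic player must pay for every query of an optimal decision tree.

Our results do not cover protocols that are both interactive and randomized. It is natural to ask whether their cost is governed by the randomized query complexity of $f$. Our simulation finds an input with the required transcript, but it does not reproduce the distribution of the transcript.

## A Proof of Proposition 1

The function $\varphi(r)=r\ln r-r+1$ is convex and nonnegative on $[0,\infty)$, and $\varphi'(\lambda)=\ln\lambda$. Hence
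$$\varphi(r)\ge(r-\lambda)_+\ln\lambda.$$
Substitute $r=p(x,y)/(p(x)p(y))$ and average under $p(x)p(y)$. The left side becomes the mutual information in nats, so
$$\mathcal J_\lambda(X;Y)\le I(X;Y)/\log\lambda.$$
By independence and the chain rule,
$$\sum_iI(U_i;H)\le\sum_iI(U_i;H\mid U_1,\ldots,U_{i-1})=I(U_1,\ldots,U_t;M\mid\rho)\le c.\qquad\square$$

## B Proof of Proposition 2

Fix $B$ and $i$. Let $P_u$ be the law of $H$ given $U_i=u$, and let $Q$ be the average of these $2m$ laws. Write $P_u=G_u+R_u$, where $G_u=\min\{P_u,\lambda Q\}$ pointwise. For this fixed pool,
$$\frac1{2m}\sum_u\sum_hR_u(h)=\mathcal J_\lambda(U_i;H).$$

For uniform $\sigma\in\{\pm1\}^m$, obtain $B^\sigma$ by exchanging $B_i[\ell,0]$ and $B_i[\ell,1]$ whenever $\sigma_\ell=-1$. Then
$$\begin{aligned}
d_i(B^\sigma)&=\frac1{2m}\sum_h\Big|\sum_\ell\sigma_\ell\big(P_{\ell,0}(h)-P_{\ell,1}(h)\big)\Big|\\
&\le\mathcal J_\lambda(U_i;H)+\frac1{2m}\sum_h\Big|\sum_\ell\sigma_\ell\big(G_{\ell,0}(h)-G_{\ell,1}(h)\big)\Big|.
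\end{aligned}$$
Each difference in the last line has absolute value at most $\lambda Q(h)$. By the Cauchy–Schwarz inequality, the signed sum has expected absolute value at most $\sqrt m\,\lambda Q(h)$. Therefore
$$\mathbb E_\sigma\,d_i(B^\sigma)\le\mathcal J_\lambda(U_i;H)+\frac{\lambda}{2\sqrt m}.$$
Sum over $i\in W$, apply Proposition 1 for the fixed pool, and average over $B$. Since the entries are i.i.d., $B^\sigma$ has the same law as $B$, and the claim follows. $\square$

## C Proof of Proposition 3

**Part 1.** The claim is trivial for constant $g$. Otherwise, consider the finite zero-sum game in which one side chooses $(x_0,x_1)\in g^{-1}(0)\times g^{-1}(1)$. The other side chooses a nondeterministic circuit $T$ of size at most $S$ and receives $T(x_0)-T(x_1)$, where $T(x)$ is the indicator of acceptance.

The expected payoff depends only on the marginal laws of $x_0$ and $x_1$. If there is no $S$-hard pair, every mixed strategy of the first side therefore has a response with payoff above $1/S$. By the minimax theorem, there is a distribution over circuits for which $q(x)=\mathbb E\,T(x)$ satisfies
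$$\min_{g(x)=0}q(x)-\max_{g(x)=1}q(x)\ge\frac1S.$$

Let $\theta$ be the midpoint of these two values, and draw $R=4nS^2$ circuits independently. Accept $x$ if more than $\theta R$ of them accept. By Hoeffding's inequality, this rule misclassifies a fixed $x$ with probability at most $e^{-R/(2S^2)}=e^{-2n}$. By a union bound, some draw accepts exactly $g^{-1}(0)$.

The rule is monotone in the outputs of the circuits. It is thus implemented by a nondeterministic circuit of size $(2nS)^{O(1)}$ that guesses all $R$ auxiliary inputs.

**Part 2.** Pass from $y$ to $y'$ one coordinate at a time. In each step, fix all the other instances. The restricted circuit has size at most $S$, so the step lowers its acceptance probability by at most $1/S$. Average over the fixed instances and add up the steps. $\square$

## D Proof of Theorem 1

We use the following known result.

**Fact 1.** *Let two circuits of size at most $\tau\ge2$, given a string $B$ and uniform bits, sample distributions $P_0^B$ and $P_1^B$. For $0<\gamma\le1$, some nondeterministic circuit of size $(\tau/\gamma)^{O(1)}$ accepts every $B$ with $\mathrm{TV}(P_0^B,P_1^B)\ge\gamma$ and rejects every $B$ with $\mathrm{TV}(P_0^B,P_1^B)\le\gamma/2$.*

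This is the membership of the statistical distance problem, with an inverse-polynomial gap, in $\mathsf{NP/poly}$; see Theorem 5 of Dell (2014). It follows from the protocol in which a prover guesses the source of each of $O(\gamma^{-2})$ samples, the theorem of Goldwasser and Sipser (1986), and $\mathsf{AM}\subseteq\mathsf{NP/poly}$.

Replacing $g$ by $1-g$ and negating the inputs of $f$ changes neither $f\circ g$ nor $w=w(f)$. So it suffices to treat $g^{-1}(0)$.

Define $\lambda$ by
$$\log\lambda=1+\frac{8c}{\gamma w},$$
and let $m$ be the least power of two with $m\ge16\lambda^2/\gamma^2$. Given $B$, the laws $P^B_{i,0}$ and $P^B_{i,1}$ can be sampled by circuits of size $(sm)^{O(1)}$. Fact 1 gives a nondeterministic circuit $T_i$ that accepts $B$ if $d_i(B)\ge\gamma$ and rejects it if $d_i(B)\le\gamma/2$.

Let $S$ be the maximum of $4mt$ and the sizes of the circuits $T_i$. Then
$$S\le(s/\gamma)^{O(1)}2^{O(c/(\gamma w))}.$$
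By part 1 of Proposition 3, it is enough to show that $g$ has no $S$-hard pair. Suppose that $(\mathcal D_0,\mathcal D_1)$ is one.

Let $i$ be relevant, and choose labels $(z_j)_{j\ne i}$ under which the value of $f$ depends on $z_i$. Draw a pool with independent entries as follows:

- for $j\ne i$, every entry of $B_j$ comes from $\mathcal D_{z_j}$;
- the entry $B_i[\ell,b]$ comes from $\mathcal D_b$.

For every such pool, $f\circ g$ takes one value on all inputs used by $P^B_{i,0}$ and the other value on all inputs used by $P^B_{i,1}$. The decoder distinguishes these laws with advantage at least $\gamma$. Hence $d_i(B)\ge\gamma$, and $T_i$ accepts with probability 1.

Now draw all $2mt$ entries from $\mathcal D_1$. By part 2 of Proposition 3, $T_i$ accepts with probability at least $1-2mt/S\ge1/2$. Acceptance implies $d_i(B)>\gamma/2$, so
$$\mathbb E\,d_i(B)\ge\gamma/4.$$

This distribution of $B$ is the same for every relevant $i$. Applying Proposition 2 to the set of relevant variables gives
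$$\frac\gamma4\le\frac{c}{w\log\lambda}+\frac{\lambda}{2\sqrt m}<\frac\gamma8+\frac\gamma8,$$
a contradiction. $\square$

## E Proof of Theorem 2

Let $(\mathcal D_0,\mathcal D_1)$ be the hard pair, and let $\mathcal X$ be the support of $\mathcal D_0$. For any $F\subseteq[t]$, let $\mu$ denote the product of copies of $\mathcal D_0$ on $\mathcal X^F$. The space $\mathcal X^\emptyset$ is one point of measure 1. For $A\subseteq\mathcal X^F$ and $U\subseteq F$, let $\pi_UA\subseteq\mathcal X^{F\setminus U}$ be the projection that *deletes* the coordinates in $U$. We abbreviate $\pi_{\{j\}}$ to $\pi_j$. Set
$$\Lambda=8Kt,\qquad r=\lceil\Lambda\ln(4t)\rceil.$$

For $y\in A$ and $j\in F$, the *$j$-fiber of $A$ at $y$* is the set of $x\in\mathcal X$ such that replacing $y_j$ by $x$ gives a point of $A$. We call $A$ *thick* if it is nonempty and all these fibers have $\mathcal D_0$-measure at least $1/\Lambda$.

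The first lemma is a weighted form of the pruning lemma of Raz and McKenzie (1999).

**Lemma 1.** *If $A\subseteq\mathcal X^F$ is nonempty and $\mu(\pi_jA)\le4K\mu(A)$ for all $j\in F$, then $A$ has a thick subset of measure at least $\mu(A)/2$.*

*Proof.* While the current set has a fiber of measure below $1/\Lambda$, delete the corresponding points. For each $j$, each point of $\pi_jA$ is responsible for at most one deletion in direction $j$. The total measure deleted is therefore at most
$$\sum_{j\in F}\frac{\mu(\pi_jA)}{\Lambda}\le\frac{\mu(A)}2.$$
The remaining set is thick. $\square$

The second lemma is the only place where hardness is used. We call a set of tuples *simple* if it is accepted by a nondeterministic circuit of size at most $(sr)^{C_0}$. Here $C_0$ is an absolute constant, large enough for the circuits described below. The constant $C$ in the theorem is chosen after $C_0$.

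**Lemma 2.** *Let $E\subseteq(\{0,1\}^n)^U$ be simple, and suppose it contains a thick subset of $\mathcal X^U$. Let $z\in\{0,1\}^U$. For each $j\in U$, independently draw a list $L_j$ of $r$ i.i.d. instances from $\mathcal D_{z_j}$. Then $E$ meets $\prod_{j\in U}L_j$ with probability at least $1/2$.*

*Proof.* First let $z=0$. Start at a fixed point of the thick subset and process the coordinates in order. At coordinate $j$, replace the current entry by a member of $L_j$ in the current $j$-fiber.

That fiber depends only on the earlier lists and has measure at least $1/\Lambda$. So the step fails with probability at most $e^{-r/\Lambda}\le1/(4t)$. With probability at least $3/4$, all steps succeed and we reach a point of $E\cap\prod_jL_j$.

A nondeterministic circuit that reads the lists can test whether $E$ meets their product, by guessing one entry of each list. Its size is $(sr)^{O(1)}=(sK)^{O(1)}$. For sufficiently large $C$, both this size and $4tr$ are at most $S$. By part 2 of Proposition 3, the acceptance probability under any $z$ is at least $3/4-tr/S\ge1/2$. $\square$

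**The state of the tree.** The tree maintains a prefix $v$ of a transcript and the set $I$ of queried positions, with complement $F$. For each $i\in I$, it also holds a list $L_i$ of $r$ instances with label $z_i$. Define
$$E_v=\Big\{y\in(\{0,1\}^n)^F:\ \text{for some }x\in\prod_{i\in I}L_i,\text{ the transcript of }(x,y)\text{ begins with }v\Big\}.$$

This set is simple. A circuit hard-wires the lists and the oracle's replies to the prefixes of $v$. It guesses $x$, runs the player against these replies, and checks that the bits sent are those of $v$. By induction on the rounds, the check succeeds exactly when the true transcript begins with $v$. Fixing some coordinates of $y$ leaves the set simple.

Finally, the tree maintains a nonempty set $A\subseteq\mathcal X^F$ satisfying
$$A\subseteq E_v\qquad\text{and}\qquad\mu(\pi_jA)\le2K\mu(A)\quad\text{for all }j\in F.\tag{1}$$
Initially, $v$ and $I$ are empty and $A=\mathcal X^{[t]}$.

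**One round.** While $|v|<c$, the tree does the following, resolving all choices by a fixed rule.

1. Since $A\subseteq E_{v0}\cup E_{v1}$, choose a bit $b$ with $\mu(A\cap E_{vb})\ge\mu(A)/2$.

2. By (1), the set $A\cap E_{vb}$ satisfies the hypothesis of Lemma 1. Choose a thick subset $A'$ of it with $\mu(A')\ge\mu(A)/4$.

3. Choose $U\subseteq F$, possibly empty, to maximize $\mu(\pi_UA')/K^{|U|}$, and put $P=\pi_UA'$. Comparing $U$ with $\emptyset$ and with $U\cup\{j\}$ gives
$$\mu(P)\ge K^{|U|}\mu(A')\qquad\text{and}\qquad\mu(\pi_jP)\le K\mu(P)\quad\text{for all }j\in F\setminus U.\tag{2}$$

4. Query $z_j$ for every $j\in U$. Choose lists $(L_j)_{j\in U}$ with these labels such that the set
$$A''=\Big\{y\in P:\ (x,y)\in E_{vb}\text{ for some }x\in\prod_{j\in U}L_j\Big\}$$
has measure at least $\mu(P)/2$.

5. Replace $(v,I,A)$ by $(vb,\ I\cup U,\ A'')$.

To justify step 4, fix $y\in P$. The section $\{x\in\mathcal X^U:(x,y)\in A'\}$ is thick. It is contained in the simple set $\{x:(x,y)\in E_{vb}\}$. By Lemma 2, random lists with the queried labels put $y$ in $A''$ with probability at least $1/2$. Thus $\mathbb E\,\mu(A'')\ge\mu(P)/2$, and suitable lists exist.

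The inclusion in (1) holds for the new state by the definition of $A''$. The inequalities hold because, by (2),
$$\mu(\pi_jA'')\le\mu(\pi_jP)\le K\mu(P)\le2K\mu(A'').$$
Every choice depends only on the answers received so far, so the procedure is a decision tree. After $c$ rounds, it outputs $v$.

**Depth.** Each round satisfies $\mu(A'')\ge K^{|U|}\mu(A)/8$. At the end, therefore,
$$1\ge\mu(A)\ge K^{|I|}8^{-c},$$
which gives $|I|\le3c/\log K$.

**Correctness.** Consider the final state on input $z$. By (1) and Lemma 1, the set $E_v$ contains a thick set. Lemma 2, applied with $U=F$, shows that $E_v$ contains a tuple $y$ with labels $(z_j)_{j\in F}$. By the definition of $E_v$, some $x$ with labels $(z_i)_{i\in I}$ completes $y$ to an input whose transcript is $v$. This proves part 1.

For part 2, set $\log K=1+3c/D(f)$ and $S=\lceil(sK)^C\rceil$. If $g$ had an $S$-hard pair, the transcript found in part 1 would determine $f(z)$ after fewer than $D(f)$ queries. So there is no such pair, and Proposition 3 gives the required circuit for $g^{-1}(0)$. Replacing $g$ by $1-g$ and negating the inputs of $f$ gives the circuit for $g^{-1}(1)$. $\square$

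## F Proof of Corollaries 1 and 2

For Corollary 1, either kind of algorithm makes the size bound in the corresponding theorem polynomial in $n$. Both $L$ and its complement would then lie in $\mathsf{NP/poly}$.

For Corollary 2, the addressing function is monotone and computable in polynomial time. Satisfying assignments for the satisfiable formulas therefore certify a positive answer, so the problem is in NP.

In the protocol, the player sends $k$, $n$, and the $k$ address formulas. The oracle returns their labels $a$. If $a$ has weight $k/2$, the player sends the formula indexed by $a$. The cost is $O(p)$.

Suppose there are compression schemes of constant advantage and length $p^e$, for a constant $e$. Take $k=2\lceil(e+1)\log n\rceil$. The number of variables is polynomial in $n$. Every $y_u$ is relevant, so for large $n$,
$$w\ge\binom{k}{k/2}\ge2^{k/2}\ge n^{e+1}\ge p^e.$$
This contradicts part 1 of Corollary 1.

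Finally, a composition followed by the protocol above computes the OR or the AND of $t$ labels at cost $\ell^{O(1)}t^{o(1)}$. When $t$ is a sufficiently large fixed power of $\ell$, this is $O(t)$. Both functions have decision tree depth $t$, which contradicts part 2 of Corollary 1. $\square$

## G Proof of Theorem 3

For part 1, the scheme outputs the relevant instances. In the protocol, the oracle names the next position queried by an optimal decision tree, and the player sends that instance.

For part 2, let $C_1$ bound the implied constants in Theorems 1 and 2, and set $\delta'=\delta/(5C_1)$. A shorter scheme or a cheaper protocol would give a nondeterministic circuit for $g^{-1}(0)$ of size at most $3^{C_1}2^{4\delta n/5}$. This is below $2^{\delta n}$ for large $n$. There are only $2^{O(S\log S)}$ nondeterministic circuits of size $S$. For $S=2^{n/3}$, they account for a vanishing fraction of the $2^{2^n}$ functions $g$.

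For part 3, we may assume that the replacement function $\ell(n)=\omega(\log n)$ is integer-valued and at most $n$. By the same count, we can choose $g_n$ that depends only on the first $\ell(n)$ bits and whose zero set needs nondeterministic circuits of size $2^{\ell(n)/3}$. The resulting language lies outside $\mathsf{coNP/poly}$. The methods of part 1 need to send only $\ell(n)$ bits per instance, which gives length $w(f_n)\ell(n)$ and cost $D(f_n)\ell(n)$. $\square$
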